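\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\dv}{div}

\title{Exact Relaxation of Binary Total Variation Problems\\
without the Coarea Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the exact relaxation theorem of Burger, Dong and
Hinterm\"uller, by which level sets of a minimizer of a box constrained total
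variation problem solve the corresponding binary problem. The relaxed minimizer
is written as a convex combination of a smoothed threshold and an admissible
remainder. The one estimate needed for this splitting follows from the
definition of the total variation, because a pointwise convex combination of two
test fields is again a test field. No theorem on functions of bounded variation
is used. The proof covers every threshold in $[0,1)$, integrable data and
arbitrary bounded open sets. The paper closes with a remark on volume
constraints.
\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{full}
\min_{(u,v)\in BV(\Omega;\{0,1\})\times\mathcal V}
H(u,v):=F(v)+\int_\Omega G(v)\,u\dd x+\beta J(u),
\end{equation}
in which $\Omega\subset\R^d$ is bounded and open, $\beta>0$, $\mathcal V$ is a
nonempty set, and $F:\mathcal V\to\R$ and $G:\mathcal V\to L^1(\Omega)$ are
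arbitrary maps. The total variation of $w\in L^1(\Omega)$ is
\begin{equation}\label{TV}
J(w):=\sup_{\xi\in\K}\int_\Omega w\dv\xi\dd x\in[0,\infty],
\qquad
\K:=\{\xi\in C_c^\infty(\Omega;\R^d):|\xi|\le1\}.
\end{equation}
The elements of $\K$ are called test fields. For $S=\{0,1\}$ or $S=[0,1]$, the
set $BV(\Omega;S)$ consists of the measurable functions $u:\Omega\to S$ with
$J(u)<\infty$.

Binary image denoising and two-phase segmentation lead to problems of this form.
Burger, Dong and Hinterm\"uller \cite[Theorems 2.2 and 2.7]{BDH} proved that
nothing is lost when $\{0,1\}$ is enlarged to $[0,1]$: if $(u,v)$ solves the
enlarged problem and
\[
u^t:=\chi_{\{u>t\}},
\]
then $(u^t,v)$ solves \eqref{full} for almost every $t\in(0,1)$. Their theorem
extends results of Chan and Esedo\=glu \cite{CE} and of Chan, Esedo\=glu and
Nikolova \cite{CEN}. It is also known that a further passage to the limit
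removes the exceptional thresholds; see \cite[Proposition 2.1]{CCCNP} and, for a
related model, \cite[Section 2]{BER}.

These proofs rest on the coarea formula $J(u)=\int_0^1J(u^t)\dd t$ of Fleming
and Rishel \cite{FR}. Once the formula is granted, the deduction takes a few
lines. It uses, however, the harder half, $\int_0^1J(u^t)\dd t\le J(u)$, and
this is where the work lies. The textbook proofs establish that inequality first
for smooth functions. They then approximate $u$ on all of $\Omega$ with
convergence of the total variations, extract a subsequence along which almost
all level sets converge, and apply Fatou's lemma; see \cite[Theorem 3.40]{AFP}
or \cite[Section 5.5]{EG}.

For neighbouring problems there is a second approach, in which one shows that
monotone functions of a minimizer are minimizers and lets these functions tend
to a step. Bombieri, De Giorgi and Giusti \cite[Theorem 1]{BDG} argued in this
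way for functions of least gradient, using truncations and the coarea formula.
Carlier and Comte \cite{CC} did so for a generalized Cheeger problem, using
smooth monotone transformations and the chain rule in $BV$. These two papers are
the closest to the present one, and the overall strategy below is theirs.
Recently G\'orny \cite{Go} reproved the theorem of \cite{BDG} by means of
calibrating vector fields and Anzellotti pairings.

The contribution of this paper is a proof that needs none of this theory. It
consists of one inequality for $J$ (Lemma \ref{lem}) and one comparison with an
explicit competitor (Theorem \ref{thm1}). The inequality is not new as a
statement, since it follows from the coarea formula or from the chain rule. The
point is that it can be read off from \eqref{TV} in a single computation, by the
standard device of moving a mollifier onto the test field. The whole argument
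thus uses only mollification in $L^1$, integration by parts for smooth functions
and dominated convergence. It involves no integration over thresholds, no
approximation theorem or compactness theorem in $BV$, and no prior existence of
a binary minimizer.

Section \ref{sec:aux} contains the proof for fixed $v$, and Section
\ref{sec:full} transfers it to \eqref{full}. Volume constraints are discussed in
Section \ref{sec:vol}, and Section \ref{sec:concl} concludes.

\section{Exact relaxation by monotone splitting}

As in \cite{BDH}, the variable $u$ is treated first and $v$ is restored
afterwards.

\subsection{The auxiliary problem}\label{sec:aux}

For $g\in L^1(\Omega)$ and bounded measurable $w$, put
\begin{equation}\label{E}
E(w):=\int_\Omega g\,w\dd x+\beta J(w)
=\sup_{\xi\in\K}\int_\Omega w\,(g+\beta\dv\xi)\dd x .
\end{equation}
The binary problem and its relaxation are
\begin{gather}
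\min_{u\in BV(\Omega;\{0,1\})}E(u),\label{bin}\\
\min_{u\in BV(\Omega;[0,1])}E(u).\label{rel}
\end{gather}
The following lemma says that splitting $u$ into two nondecreasing functions of
itself creates no variation.

\begin{lemma}\label{lem}
Let $a,b\in C^\infty(\R)$ be nondecreasing with $a(s)+b(s)=s$ for all $s$. Then
every $u\in L^1(\Omega)$ satisfies
\[
J(a(u))+J(b(u))\le J(u).
\]
\end{lemma}

\begin{proof}
Extend $u$ by zero and let $u_\varepsilon:=\rho_\varepsilon*u$, where
$\rho_\varepsilon\ge0$ is a standard even mollifier. Fix $\xi,\eta\in\K$. Since
$a',b'\ge0$ and $a'+b'=1$, the smooth field
\[
\zeta_\varepsilon:=a'(u_\varepsilon)\,\xi+b'(u_\varepsilon)\,\eta
\]
satisfies $|\zeta_\varepsilon|\le1$. It vanishes outside the fixed compact set
$\operatorname{supp}\xi\cup\operatorname{supp}\eta\subset\Omega$, so
$\rho_\varepsilon*\zeta_\varepsilon\in\K$ for small $\varepsilon$. Integration
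by parts gives
\begin{align*}
\int_\Omega\big(a(u_\varepsilon)\dv\xi+b(u_\varepsilon)\dv\eta\big)\dd x
&=-\int_\Omega\nabla u_\varepsilon\cdot\zeta_\varepsilon\dd x
=\int_\Omega u_\varepsilon\dv\zeta_\varepsilon\dd x\\
&=\int_\Omega u\dv(\rho_\varepsilon*\zeta_\varepsilon)\dd x\le J(u).
\end{align*}
Let $\varepsilon\to0$. As $u_\varepsilon\to u$ in $L^1(\Omega)$ and $a,b$ are
$1$-Lipschitz, we may replace $u_\varepsilon$ by $u$ on the left. Now take the
supremum over $\xi$ and over $\eta$.
\end{proof}

\begin{theorem}\label{thm1}
If $u$ solves \eqref{rel}, then for every $t\in[0,1)$ the function $u^t$ belongs
to $BV(\Omega;\{0,1\})$ and solves both \eqref{bin} and \eqref{rel}.
\end{theorem}

\begin{proof}
For $0<\delta<(1-t)/2$ choose a smoothed step $\varphi_\delta\in C^\infty(\R)$
with
\[
\varphi_\delta=0\ \text{ on }(-\infty,t],\qquad
\varphi_\delta=1\ \text{ on }[t+2\delta,\infty),\qquad
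0\le\varphi_\delta'\le1/\delta,
\]
and define the remainder $\psi_\delta$ by
\begin{equation}\label{split}
s=\delta\,\varphi_\delta(s)+(1-\delta)\,\psi_\delta(s).
\end{equation}
Both functions are nondecreasing and fix $0$ and $1$, so both map $[0,1]$ into
itself. Apply Lemma \ref{lem} to the two terms of \eqref{split}. Since $J$ is
positively homogeneous and $w\mapsto\int_\Omega g\,w\dd x$ is linear, we obtain
\[
\delta\,E(\varphi_\delta(u))+(1-\delta)\,E(\psi_\delta(u))\le E(u).
\]
In particular $\psi_\delta(u)\in BV(\Omega;[0,1])$, and minimality gives
$E(\psi_\delta(u))\ge E(u)$. Hence $E(\varphi_\delta(u))\le E(u)$.

As $\delta\to0$, we have $\varphi_\delta(u)\to u^t$ at every point, including
those where $u=t$. By dominated convergence and \eqref{E}, each $\xi\in\K$
satisfies
\[
\int_\Omega u^t\,(g+\beta\dv\xi)\dd x
=\lim_{\delta\to0}\int_\Omega\varphi_\delta(u)\,(g+\beta\dv\xi)\dd x\le E(u).
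\]
Therefore $E(u^t)\le E(u)<\infty$. Thus $u^t$ has finite total variation and
solves \eqref{rel}. Being binary, it also solves \eqref{bin}.
\end{proof}

The solvability of the binary problem, which is an ingredient of the proof in
\cite{BDH}, is here a consequence.

\begin{corollary}
Problems \eqref{bin} and \eqref{rel} are solvable and have the same minimal
value. If one of them has only one solution, then so has the other.
\end{corollary}

\begin{proof}
By \eqref{E}, $E$ is a supremum of weak-$*$ continuous functionals on the
weak-$*$ compact set $\{w\in L^\infty(\Omega):0\le w\le1\}$. It therefore
attains its minimum there, and the minimum is finite because $E(0)=0$. So
\eqref{rel} has a solution, and Theorem \ref{thm1} gives the first assertion.
Consequently every solution of \eqref{bin} solves \eqref{rel}, and uniqueness
passes from \eqref{rel} to \eqref{bin}. Conversely, if $w$ is the only solution
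of \eqref{bin} and $u$ solves \eqref{rel}, then $u^t=w$ a.e.\ for all rational
$t\in[0,1)$. This forces $u=w$ a.e.
\end{proof}

\subsection{The coupled problem}\label{sec:full}

The relaxation of \eqref{full} is
\begin{equation}\label{fullrel}
\min_{(u,v)\in BV(\Omega;[0,1])\times\mathcal V}H(u,v).
\end{equation}

\begin{theorem}\label{thm2}
If $(\ol u,\ol v)$ solves \eqref{fullrel}, then for every $t\in[0,1)$ the pair
$(\ol u^{\,t},\ol v)$ solves both \eqref{full} and \eqref{fullrel}.
\end{theorem}

\begin{proof}
With $g:=G(\ol v)$ we have $H(\cdot,\ol v)=F(\ol v)+E(\cdot)$, so $\ol u$ solves
\eqref{rel}. By Theorem \ref{thm1}, $\ol u^{\,t}\in BV(\Omega;\{0,1\})$ and
$H(\ol u^{\,t},\ol v)=H(\ol u,\ol v)$. The pair $(\ol u^{\,t},\ol v)$ is thus
optimal in the larger admissible set and belongs to the smaller one.
\end{proof}

Theorems \ref{thm1} and \ref{thm2} contain Theorems 2.2 and 2.7 of \cite{BDH}.
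There the conclusion is stated for almost every $t$, the set $\Omega$ is
piecewise smooth, the data lie in $L^p(\Omega)\subset L^1(\Omega)$ with $p>1$,
$\mathcal V$ is a reflexive Banach space, and $F$ and $G$ satisfy continuity and
compactness hypotheses.

\begin{remark}
In \cite{BDH}, the variation of an $S$-valued function $u$ is defined, following
\cite{Am}, through the least measure that dominates $|Df(u)|$ for all
$1$-Lipschitz $f:S\to\R$. For $S=\{0,1\}$ and $S=[0,1]$ this agrees with
\eqref{TV}. Indeed, $f=\mathrm{id}$ is allowed, so it suffices to show that
$|Df(u)|\le|Du|$ whenever $J(u)<\infty$. If $f\in C^\infty(\R)$ and $|f'|\le1$,
then Lemma \ref{lem} with $a=(\mathrm{id}+f)/2$ and $b=(\mathrm{id}-f)/2$ yields
\[
J(f(u))=J(a(u)-b(u))\le J(a(u))+J(b(u))\le J(u).
\]
Every $1$-Lipschitz function on $S$ is a uniform limit of such $f$, and the
bound passes to the limit by \eqref{TV}. The same reasoning applies on each open
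subset of $\Omega$, and outer regularity gives the inequality between the
measures.
\end{remark}

\subsection{Prescribed volume}\label{sec:vol}

Theorems 2.14 and 2.15 in the arXiv version of \cite{BDH} assert that
thresholding remains exact under the additional constraint
\begin{equation}\label{vol}
\int_\Omega u\dd x=V,\qquad 0<V<|\Omega|.
\end{equation}
These two variants of the main theorem do not hold as stated.

\begin{example}
Take $\Omega=(0,1)$, $g=0$ and $V=\frac12$. Then $u\equiv\frac12$ has zero
energy and solves \eqref{rel} subject to \eqref{vol}. Each $u^t$ is identically
$0$ or identically $1$, and so violates \eqref{vol}. The choice
$\mathcal V=\{0\}$, $F=0$, $G=0$ gives the same example for the coupled problem.
\end{example}

The argument in \cite{BDH} requires the volume of a minimizer with datum
$g+\lambda$ to depend continuously on $\lambda\in\R$. In the example it jumps
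from $1$ to $0$ at $\lambda=0$. The Lagrange multiplier idea of that argument
does give the following statement.

\begin{proposition}
Let $u$ solve \eqref{rel} subject to \eqref{vol}. For every $t\in[0,1)$, the
function $u^t$ minimizes $E$ among all $w\in BV(\Omega;[0,1])$ with
$\int_\Omega w\dd x=\int_\Omega u^t\dd x$. In particular, $u^t$ solves
\eqref{bin} subject to \eqref{vol} whenever $|\{u>t\}|=V$.
\end{proposition}

\begin{proof}
For $s\in[0,|\Omega|]$, let $m(s)$ be the infimum of $E(w)$ over all
$w\in BV(\Omega;[0,1])$ with integral $s$. It is finite, because the constant
$s/|\Omega|$ is admissible and $E(w)\ge-\|g\|_{L^1}$. As $E$ is convex, so is
$m$. Since $V$ is an interior point, there is $\lambda\in\R$ with
$m(s)+\lambda s\ge m(V)+\lambda V$ for all $s$. Hence $u$ solves \eqref{rel},
without a volume constraint, for the datum $g+\lambda$. By Theorem \ref{thm1}
the same is true of $u^t$. The term $\lambda\int_\Omega w\dd x$ is constant
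among functions of equal volume, and the claim follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

Exactness of the relaxation comes down to two elementary facts. A small multiple
of a smoothed step can be subtracted from the identity without destroying
monotonicity, and test fields are closed under convex combinations with smooth
variable weights. Only the convexity of the unit ball enters Lemma \ref{lem}.
The proofs of Theorems \ref{thm1} and \ref{thm2} therefore apply unchanged when
the Euclidean norm in \eqref{TV} is replaced by any other norm, which includes
the $\ell^1$-based total variation in the algorithm of \cite[Section 3]{BDH}.

\end{document}
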